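\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tE}{\tilde{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\vect}{\operatorname{vec}}

\title{Provably Finding a Randomly Planted Clique of Size $C\sqrt{N\log N}$\\ in Any Graph of Maximum Degree $(1-p)N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Feige's random planting model, in which a clique is placed on a random set of $k$ vertices of an arbitrary $N$-vertex host graph. The host is fixed before the set is drawn, and it may contain any number of other cliques, of any sizes. For hosts of maximum degree at most $(1-p)N$, with $p>0$ fixed, the previously known polynomial-time guarantee is nontrivial only when $k\ge N/\log N$, and it returns a much smaller clique.

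We show that $C\sqrt{N\log N}\le k\le N/2$ suffices for every such host, where $C$ depends only on $p$. A polynomial-time algorithm then outputs a list that contains the planted clique exactly, with probability at least $0.99$. Under the planted clique conjecture, the lower bound on $k$ is optimal up to a factor $O(\sqrt{\log N})$. The result extends to dense subgraphs planted by adding each missing edge with a fixed probability, and it follows from an analogous result for submatrices of binary matrices. The algorithm first plants many more blocks of its own. A semidefinite program recovers most of the planted blocks, and by symmetry the original block is likely to be among them.
\end{abstract}

\section{Introduction}

We consider the problem of finding a clique, or more generally a dense submatrix, that has been planted in data about which very little is assumed. Maximum clique is hard even to approximate in the worst case~\cite{Has}. On the other hand, a clique planted in the random graph $G(N,1/2)$ can be found in polynomial time once its size is of order $\sqrt{N\log N}$~\cite{Kuc}, or even $\sqrt N$~\cite{AKS}. Nuclear norm relaxations give similar guarantees for bicliques and dense submatrices~\cite{AV,BA}.

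These results treat a single dense block surrounded by independent noise. Olanubi, Agar and Ames~\cite{OAA} point out that real networks contain many dense blocks, and they extend the convex programming guarantees to a heterogeneous block model. Their blocks still form a partition, the entries are still independent, and the block of interest must be denser than all the others. In the collaboration and character networks of their experiments, large cliques overlap and there is no evident block model.

A model that makes no distributional assumption on the network was proposed by Feige~\cite{Fei}. The \emph{host} graph is arbitrary, and only the location of the planted clique is random. Feige asked what can be achieved efficiently in this setting. Agrimonti, Bressan and d'Orsi~\cite{ABD} gave a first positive answer. If the host has maximum degree at most $(1-p)N$ and the planted clique has $cN$ vertices, their algorithm finds a clique of size
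\[
\frac N5\Big(\frac c3\Big)^{(4/c)\log(2/p)} .
\]
This is less than $1$ once $c\le 1/\log N$. We show that, for fixed $p$, the same hosts allow exact recovery nearly down to the threshold for $G(N,1/2)$.

\subsection{Contributions}

\begin{definition}[Random Planting in a Graph]\label{def:graph}
Let $G_0$ be a fixed graph on $[N]$, and let $\eps\in(0,1]$. Draw a uniformly random $k$-subset $S\subseteq[N]$. Form $G$ from $G_0$ by adding each missing edge inside $S$ independently with probability $\eps$.
\end{definition}

The case $\eps=1$ is Feige's model. The set $S$ is not identifiable in general, because $G_0$ may itself be the result of earlier plantings. We therefore ask for a polynomial-size list that contains $S$.

\begin{theorem}[Perfect Recovery in an Arbitrary Host Graph]\label{thm:graph}
Fix $p,\eps\in(0,1]$. There are a constant $C=C(p,\eps)$ and a randomized algorithm with running time at most $N^C$ with the following property. Let $G_0$ be any graph on $[N]$ of maximum degree at most $(1-p)N$, let $1\le R\le\log_2N$, and suppose that
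\[
C\sqrt{RN\log N}\le k\le N/2 .
\]
Given $G$, $k$ and $R$, the algorithm outputs a list of vertex sets that contains $S$ with probability at least $1-2^{-R}$.
\end{theorem}

Taking $R=7$ gives the statement in the abstract. Taking $R=\log_2N$ gives failure probability $1/N$ when $k$ is at least a constant times $\sqrt N\log N$. The densest $k$-set on the list is at least as dense as $S$, so for $\eps=1$ we obtain a clique of size $k$. Since $G(N,1/2)$ is an admissible host with high probability, reaching $k=o(\sqrt N)$ would refute the planted clique conjecture.

The main idea is to make the instance \emph{more} like those studied in~\cite{OAA}. We plant about $\tau N^2/k^2$ further blocks ourselves, where $\tau$ is a large constant. At the spectral scale of one block, the host then accounts for only an $O(1/\tau)$ fraction of the visible directions. A convex program recovers most of the blocks, whatever the host does with its share. The unknown block and the added blocks are exchangeable, so the host cannot single out the unknown block.

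\section{The Planted Submatrix Problem in an Arbitrary Host}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

\subsection{Formulation and Relaxation}

It is convenient to record the \emph{zeros} of the data. For a binary host matrix $A_0$ we put $F=\1\1^T-A_0$, so that planting a dense block deletes ones from $F$.

\begin{definition}[Random Planting in a Matrix]\label{def:matrix}
Let $F\in\{0,1\}^{N\times N}$ be fixed. A \emph{planting} with parameters $(\alpha,\eps)$ draws independent sets $U,V\subseteq[N]$, each containing every index independently with probability $\alpha$. It then changes each one of $F$ in $U\times V$ to zero, independently with probability $\eps$. We observe the resulting matrix $F'$.
\end{definition}

Fix a large constant $\tau$ and put $r=\lceil\tau/\alpha^2\rceil$. Apply $r-1$ further independent plantings to $F'$, and call the result $B$. Plantings commute. Hence $B$ is obtained from $F$ by $r$ independent, identically distributed plantings $(U_f,V_f)$, $f\in[r]$, with $(U_1,V_1)=(U,V)$.

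As in~\cite{BA,OAA}, we represent a block by a rank-one matrix and minimize the weight that it places on zeros of the data. To represent $r$ blocks at once without averaging them, we lift once more. For a family of $N\times N$ matrices $M_b$, put
\[
Z=\sum_b\vect(M_b)\vect(M_b)^T,\qquad Z_L=\sum_bM_bM_b^T,\qquad Z_R=\sum_bM_b^TM_b .
\]
Every positive semidefinite $N^2\times N^2$ matrix $Z$ has this form. The matrices $Z_L$ and $Z_R$ are its partial traces, so they depend linearly on $Z$. Let $P$ and $P'$ be the orthogonal projectors onto the top $d$ left and right singular vectors of $B$. Our relaxation is the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{array}{cl}
\min&\displaystyle\sum_{i,j}B_{ij}Z_{(i,j),(i,j)}=\sum_b\|B\circ M_b\|_F^2\\[3mm]
\text{s.t.}&0\preceq Z\preceq P\otimes P',\quad Z_L\preceq I,\quad Z_R\preceq I,\quad \tr Z\ge(1-1/\tau)r .
\end{array}
\end{equation}

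\medskip\noindent\textbf{Algorithm 1.} The input is $F'$, together with $\alpha$, $\eps$ and constants $\tau$, $C_0$.
\begin{enumerate}
\item Form $B$. The remaining steps use only $B$, and not the added blocks.
\item For each $d\in[N]$, solve~\eqref{eq:sdp} if it is feasible.
\item For each solution $Z$, draw $N^{C_0}$ independent matrices $M$ with $\vect(M)\sim\mathcal N(0,Z)$. Output a top left singular vector of each, with both signs.
\end{enumerate}
We describe all computations in exact arithmetic. The proofs tolerate inverse-polynomial numerical errors.

\subsection{A Sufficient Condition for Approximate Recovery}

Call $F$ \emph{$(\beta,\gamma)$-gapped} if $\sigma_1(F)\ge\beta N$ and $\sigma_2(F)\le(1-\gamma)\sigma_1(F)$. Such a matrix has unique nonnegative top singular vectors $u$ and $v$ of unit length.

\begin{theorem}\label{thm:gapped}
Fix $\beta,\eps,\eta\in(0,1]$ and $\gamma\in(0,1/2]$. There are constants $\tau,C_0,C,\alpha_0>0$ with the following property. If $F$ is $(\beta,\gamma)$-gapped and $C\sqrt{\log N/N}\le\alpha\le\alpha_0$, then with probability at least $1-\eta$, Algorithm~1 outputs a vector $\hat x$ with
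\[
\big\|\hat x-\alpha^{-1/2}\,u\circ\1_U\big\|\le\eta .
\]
\end{theorem}

\subsection{A Sufficient Condition for Perfect Recovery}

The spectral gap can be removed, since a general host is essentially covered by a bounded number of gapped pieces.

\begin{theorem}\label{thm:matrix}
Fix $p,\eps\in(0,1]$. There are a constant $C$ and a randomized algorithm with running time at most $N^C$ with the following property. Suppose that every row and every column of $F$ has at least $pN$ ones, and that $C\sqrt{\log N/N}\le\alpha\le1/2$. Given $F'$ and $\alpha$, the algorithm outputs a list that contains $(U,V)$ with probability at least $1/2$.
\end{theorem}

\begin{remark}[The Degree Condition]\label{rmk:degree}
The condition cannot simply be dropped. Let $G_0$ be the join of $N/n$ independent copies of $G(n,1/2)$, and plant a clique on a set containing each vertex with probability $\alpha=n^{-2/3}$. The result is the join of independent planted clique instances, each with clique number about $n^{1/3}$. A clique of size $\alpha N/2$ must contain at least $n^{1/3}/4$ vertices from a constant fraction of these instances. Finding such cliques is conjectured to be intractable. Yet $\alpha N\ge N^{0.99}$ when $N$ is a large fixed power of $n$.
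\end{remark}

\subsection{Relationship with Existing Recovery Guarantees}

For a constant density gap, the block size in Theorem~\ref{thm:matrix} has the same order $\sqrt{N\log N}$ as in~\cite{OAA}. The two results are not comparable in general. Theirs allows a vanishing gap and certifies optimality. Ours requires a constant planting probability and a location independent of the host. In exchange, it allows competing blocks that are denser than the planted one and overlap it, and it needs no randomness in the host.

In the semirandom model of Feige and Kilian~\cite{FK}, list recovery of a clique is also known near $\sqrt N$~\cite{CSV,BKS,BBKS,GW}. There the edges that avoid $S$ may be chosen adaptively, but the edges between $S$ and its complement are generated independently, and the algorithms rely on this. In Definition~\ref{def:graph} those edges belong to the host. Random planting in adversarial hosts was studied for $3$-coloring by David and Feige~\cite{DF}.

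G\"obel, Ruff and Schiller~\cite{GRS} recover polynomially many overlapping random cliques of size $k\gg\sqrt{N\log N}$ by sum-of-squares methods. They tolerate a monotone adversary and a small multiple of $k^2$ further edge changes. Our matrix $B$ is a bipartite version of their model, superimposed on a host with up to order $N^2$ arbitrary edges.

Several of our tools are borrowed. Bounding the partial traces of a lifted variable and rounding by a Gaussian sample is the method of Ma, Shi and Steurer~\cite{MSS}; see also~\cite{SS}. The concentration inequality is Rudelson's~\cite{Rud}. The gapped pieces are found by dependent random choice~\cite{FS}. Adding planted cliques to an instance is a natural step in hardness reductions for models with many cliques (cf.~\cite{KVWX}); here it is used to design an algorithm.

\section{Derivation of the Recovery Guarantee in the Gapped Case}\label{sec:gapped}

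Fix $\beta,\gamma,\eps$ and $\tau\ge2$, and consider any sequence of $(\beta,\gamma)$-gapped instances with
\begin{equation}\label{eq:regime}
\alpha\to0,\qquad \alpha^2N/\log N\to\infty .
\end{equation}
The notation $o(\cdot)$ refers to this limit, and is meant in probability for random quantities. In this section, constants in $O(\cdot)$ depend only on $\beta,\gamma,\eps$, while constants in $O_\tau(\cdot)$ may also depend on $\tau$.

We use two concentration inequalities. The first is~\cite[Theorem 4.1.1]{Tro}. If $A_b$ are fixed $d_1\times d_2$ matrices and $g_b$ are independent standard Gaussian or Rademacher variables, then
\begin{equation}\label{eq:series}
\E\Big\|\sum_bg_bA_b\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_bA_bA_b^T\Big\|,\Big\|\sum_bA_b^TA_b\Big\|\Big\}^{1/2}.
\end{equation}
The second is a form of Rudelson's inequality, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:rud}
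Let $S_1,\dots,S_N$, with $N\ge2$, be independent random positive semidefinite matrices of any common size, each of rank at most $N$. Put $\Lambda=\|\sum_i\E S_i\|$ and $\rho=\E\max_i\|S_i\|$. Then, for an absolute constant $C$,
\[
\E\Big\|\sum_i(S_i-\E S_i)\Big\|\le C\big(\sqrt{\Lambda\rho\log N}+\rho\log N\big).
\]
\end{lemma}

\subsection{A Decomposition of $B$}

Give row $i$ the label $s_i=(\1_{U_f}(i))_{f\in[r]}$ and column $j$ the label $t_j=(\1_{V_f}(j))_{f\in[r]}$. The labels are independent elements of $\Omega=\{0,1\}^r$, with the product Bernoulli$(\alpha)$ law. Given the labels, the entries of $B$ are independent, and
\[
\E[B_{ij}\mid s_i,t_j]=F_{ij}\,m(s_i,t_j),\qquad m(s,t)=\prod_{f=1}^r\big(1-\eps\,s(f)t(f)\big).
\]

We first diagonalize one factor of $m$. For a Bernoulli$(\alpha)$ bit $s$, put $z=(s-\alpha)/\sqrt{\alpha(1-\alpha)}$. In the orthonormal basis $1,z$, the kernel $1-\eps st$ has matrix
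\[
\begin{pmatrix}1-\eps\alpha^2&-\eps\alpha^{3/2}\sqrt{1-\alpha}\\-\eps\alpha^{3/2}\sqrt{1-\alpha}&-\eps\alpha(1-\alpha)\end{pmatrix}.
\]
Its eigenvalues are $\lambda=1-\eps\alpha^2+O(\alpha^3)$ and $-\nu$, where $\nu=\eps\alpha(1+O(\alpha))$. The eigenfunctions are $\phi_0=\cos\vartheta-z\sin\vartheta$ and $\phi_1=\sin\vartheta+z\cos\vartheta$, where $0<\vartheta=O(\alpha^{3/2})$. With $\psi=\phi_1/\phi_0$, we have
\begin{equation}\label{eq:phi}
\begin{gathered}
1-O(\alpha)\le\phi_0(1)\le\phi_0(0)=1+O(\alpha^2),\\
\psi(1)=\alpha^{-1/2}(1+O(\alpha)),\qquad\psi(0)=-\alpha^{1/2}(1+O(\alpha)).
\end{gathered}
\end{equation}
For $s\in\Omega$, put $a(s)=\prod_f\phi_0(s(f))$ and $\Psi(s)=(\psi(s(f)))_{f\in[r]}$. Then $0<a(s)=O_\tau(1)$. The functions $\chi_T=a\prod_{f\in T}\Psi_f$, for $T\subseteq[r]$, form an orthonormal basis of $L^2(\Omega)$.

Let $F=\sum_c\sigma_cu_cv_c^T$ be a singular value decomposition, with $u_1=u$ and $v_1=v$. Regard $F_{ij}m(s,t)$ as the kernel of an operator on $\mathcal H=\R^N\otimes L^2(\Omega)$. Up to signs, its singular value decomposition is
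\begin{equation}\label{eq:svd}
F_{ij}\,m(s,t)=\sum_{c,T}\sigma_c\lambda^{r-|T|}(-\nu)^{|T|}\;u_c(i)\chi_T(s)\;v_c(j)\chi_T(t).
\end{equation}
Put $\theta=\sigma_1\lambda^{r-1}\nu$. Since $\lambda^r\to e^{-\eps\tau}$, the number $\theta$ is of order $\alpha N$ for fixed $\tau$. In particular, $N\log N=o(\theta^2)$.

Let $h$ be the number of $c$ with $\sigma_c>\sigma_1\nu/(2\lambda)$. Since $\|F\|_F\le N$,
\begin{equation}\label{eq:h}
h=O(\alpha^{-2})=O(r/\tau).
\end{equation}
The constant here does not depend on $\tau$, which is the reason for adding blocks.

We separate two groups of terms in~\eqref{eq:svd}. The $r$ \emph{planted terms} have $c=1$ and $|T|=1$. The $h$ \emph{host terms} have $c\le h$ and $T=\emptyset$. Every other coefficient has absolute value at most $(1-\gamma)\theta$. Define $X,Y\in\R^{N\times(r+h)}$ by their rows
\[
\xi_i=a(s_i)\big(u(i)\Psi(s_i),\,u_1(i),\dots,u_h(i)\big),\qquad
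\zeta_j=a(t_j)\big(v(j)\Psi(t_j),\,v_1(j),\dots,v_h(j)\big).
\]
Define $W$ by
\[
B=XDY^T+W,\qquad D=\operatorname{diag}(-\theta,\dots,-\theta,\lambda^r\sigma_1,\dots,\lambda^r\sigma_h).
\]
For $f\in[r]$, let $x_f$ and $y_f$ be the $f$th columns of $X$ and $Y$. Let $X_1$ and $Y_1$ consist of these first $r$ columns.

Orthonormality gives $\sum_i\E\xi_i\xi_i^T=I$. We also have $\sum_c\sigma_c^2u_c(i)^2\le N$, because this is the squared norm of row $i$ of $F$. Hence $u(i)^2=O(1/N)$ and $\sum_{c\le h}u_c(i)^2=O(1/(\alpha^2N))$.

Let $|s|$ be the number of ones in $s$. By~\eqref{eq:phi}, $\|\Psi(s)\|^2=O(|s|/\alpha+r\alpha)$. Moreover $\E\max_i|s_i|\le\log(N\E e^{|s_1|})\le\log N+2r\alpha$. Therefore
\begin{equation}\label{eq:rho}
\E\max_i\|\xi_i\|^2=O_\tau\Big(\frac1{\alpha^2N}+\frac{\log N}{\alpha N}\Big)=o\Big(\frac1{\log N}\Big).
\end{equation}
The same statements hold for the $\zeta_j$.

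\subsection{Bounds on $X$, $Y$ and $W$}

For a matrix $K$ of size $(r+h)\times(r+h)$, put
\[
Q(K)=\|B\circ(XKY^T)\|_F^2=\sum_{i,j}B_{ij}(\xi_i^TK\zeta_j)^2,\qquad\bar Q(K)=\E Q(K).
\]
We regard $\bar Q$ as a fixed quadratic form, and will evaluate it also at random matrices $K$.

\begin{lemma}\label{lem:conc}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\|X^TX-I\|$ and $\|Y^TY-I\|$ are $o(1)$.
\item[(b)] $\|W\|\le(1-\gamma+o(1))\theta$.
\item[(c)] $\|BY-XD\|_F$, $\|B^TX-YD\|_F$, $\|WY\|_F$ and $\|W^TX\|_F$ are $o(\theta\sqrt r)$.
\item[(d)] $\sup_{\|K\|_F=1}|Q(K)-\bar Q(K)|=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:rud} and~\eqref{eq:rho}. Below, $\mathbf t$ denotes the collection of all column labels.

(b) Let $\bar W$ be the kernel formed by the remaining terms of~\eqref{eq:svd}. Its operator norm is at most $(1-\gamma)\theta$, and $\E[W_{ij}\mid s_i,t_j]=\bar W((i,s_i),(j,t_j))$. Put $\omega_j=\bar W(\cdot,(j,t_j))\in\mathcal H$. This is an orthogonal projection of the function $(i,s)\mapsto F_{ij}m(s,t_j)$. Since $W_{ij}$ and $B_{ij}$ have the same variance given the labels,
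\begin{equation}\label{eq:col}
\|\omega_j\|^2\le\E\Big[\sum_iW_{ij}^2\Bigm| t_j\Big]\le\E\Big[\sum_iB_{ij}^2\Bigm| t_j\Big]\le N .
\end{equation}
The $\omega_j$ are independent, and $\sum_j\E\,\omega_j\omega_j^T=\bar W\bar W^T$. By Lemma~\ref{lem:rud}, the matrix $\sum_j\omega_j\omega_j^T$ has norm at most $((1-\gamma)^2+o(1))\theta^2$. So does the Gram matrix of the $\omega_j$. The matrix $\E[W^TW\mid\mathbf t]$ is this Gram matrix plus a diagonal matrix with entries in $[0,N]$. It therefore obeys the same bound.

Given $\mathbf t$, the rows of $W$ are independent. Row $i$ has norm at most $\sqrt N+\|Y\|\|D\xi_i\|$, and $\|D\xi_i\|^2\le\theta^2\|\xi_i\|^2+O_\tau(N)$. By~\eqref{eq:rho}, the conditional expectation of the largest squared row norm is $o(\theta^2/\log N)$. A second use of Lemma~\ref{lem:rud} gives $\|W^TW-\E[W^TW\mid\mathbf t]\|=o(\theta^2)$. This proves (b).

(c) Given $s_i$, row $i$ of $BY$ is the sum of the independent vectors $B_{ij}\zeta_j$. By~\eqref{eq:svd} its mean is $D\xi_i$, and its total variance is at most $\sum_j\E\|\zeta_j\|^2=r+h$. Thus $\E\|BY-XD\|_F^2\le N(r+h)$.

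In the same way, row $i$ of $WY$ is a sum of conditionally independent vectors, and its conditional mean is zero. By~\eqref{eq:col},
\[
\E\|WY\|_F^2\le\sum_{i,j}\E\big[W_{ij}^2\|\zeta_j\|^2\big]\le N(r+h).
\]
Now $N(r+h)=o(\theta^2r)$, so Markov's inequality applies. The other two bounds are symmetric.

(d) The matrix of the quadratic form $Q$ is $\sum_i\xi_i\xi_i^T\otimes\sum_jB_{ij}\zeta_j\zeta_j^T$. Given $\mathbf t$, the terms indexed by $i$ are independent. They have rank at most $r+h\le N$ and norm at most $\|\xi_i\|^2\|Y\|^2$, and their conditional means sum to at most $\|Y\|^2I$. Lemma~\ref{lem:rud} and~\eqref{eq:rho} give $\|Q-\E[Q\mid\mathbf t]\|=o(1)$. Next,
\[
\E[Q\mid\mathbf t]=\sum_jG_j\otimes\zeta_j\zeta_j^T,\qquad G_j=\sum_i\E[B_{ij}\xi_i\xi_i^T\mid t_j]\preceq I .
\]
These terms are independent, have norm at most $\|\zeta_j\|^2$, and have means summing to at most $I$. Another use of Lemma~\ref{lem:rud} finishes the proof.
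\end{proof}

\subsection{The Singular Subspaces of $B$}

From now on, let $d$ be the number of singular values of $B$ that exceed $\theta'=(1-\gamma/2)\theta$. This is one of the values tried by Algorithm~1. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the column spaces of $X$ and $Y$.

\begin{lemma}\label{lem:sub}
The norms $\|(I-P)X_1\|_F$, $\|(I-P')Y_1\|_F$, $\|(I-\Pi)P\|_F$ and $\|(I-\Pi')P'\|_F$ are all $o(\sqrt r)$.
\end{lemma}

\begin{proof}
The matrix $(I-P)B=(I-P)B(I-P')$ has norm at most $\theta'$. Applying it to $Y_1$ and using Lemma~\ref{lem:conc}(c) gives
\[
\theta\|(I-P)X_1\|_F\le\theta'\|(I-P')Y_1\|_F+o(\theta\sqrt r).
\]
Adding the symmetric inequality proves the first two bounds.

Next, $P=BP'E$ for a matrix $E$ with $\|E\|\le1/\theta'$, and $(I-\Pi)B=(I-\Pi)W$. Hence
\[
\theta'\|(I-\Pi)P\|_F\le\|WP'\|_F\le\|W\|\,\|(I-\Pi')P'\|_F+\|W\Pi'\|_F .
\]
The last term is $o(\theta\sqrt r)$ by Lemma~\ref{lem:conc}(a,c). Add the symmetric inequality and use Lemma~\ref{lem:conc}(b).
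\end{proof}

\subsection{Bounds on the Expected Objective}

Put $\kappa=\sum_{i,j}F_{ij}u(i)^2v(j)^2\le1$. The Cauchy--Schwarz inequality gives $\sigma_1^2\le N^2\kappa$, so $\kappa\ge\beta^2$. Put also $\tilde\alpha=\alpha\phi_0(1)^2$ and $\mu=(1-\eps\tilde\alpha^2)^r$, so that $\mu\to e^{-\eps\tau}$.

Write $K=K^{\rm pl}+K^{\rm ho}$, where $K^{\rm pl}$ is the leading $r\times r$ block of $K$, padded with zeros. Let $K^{\rm dg}$ be the diagonal part of $K^{\rm pl}$, and let $E_f$ be the matrix with a single one, in position $(f,f)$.

\begin{lemma}\label{lem:pop}
Uniformly in $K$ and in $f\in[r]$,
\begin{align}
\bar Q(E_f)&=\mu\kappa\,(1-\eps+o(1)),\label{eq:p1}\\
\bar Q(K^{\rm pl})&\ge\mu\kappa\,\big((1-o(1))\|K^{\rm pl}\|_F^2-\eps\|K^{\rm dg}\|_F^2\big),\label{eq:p2}\\
\bar Q(K^{\rm ho})&\le6\mu\,\|K^{\rm ho}\|_F^2 .\label{eq:p3}
\end{align}
\end{lemma}

\begin{proof}
Let $\tE$ denote expectation after reweighting the law of $(s,t)$ by $a(s)^2a(t)^2m(s,t)/\mu$. Under the new law the pairs $(s(f),t(f))$ are still independent and identically distributed. For one pair, and functions $g,g'$ on $\{0,1\}$,
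\[
\tE\big[g(s(f))\,g'(t(f))\big]=\frac{\E[\phi_0^2g]\,\E[\phi_0^2g']-\eps\tilde\alpha^2g(1)g'(1)}{1-\eps\tilde\alpha^2}.
\]
Write $\Psi=\Psi(s)$ and $\Psi'=\Psi(t)$. Using $\E[\phi_0^2\psi]=0$, $\E[\phi_0^2\psi^2]=1$ and~\eqref{eq:phi}, we get
\[
\tE\Psi_f=O(\alpha^{3/2}),\quad\tE\Psi_f^2=1+O(\alpha),\quad\tE\Psi_f\Psi'_f=O(\alpha),\quad\tE(\Psi_f\Psi_f')^2=1-\eps+O(\alpha).
\]
In particular, $e=\tE\Psi=\tE\Psi'$ satisfies $\|e\|^2=O(r\alpha^3)=o(1)$. The second moment matrices of $\Psi$ and $\Psi'$ are at most $2I$.

Viewing $K^{\rm pl}$ as an $r\times r$ matrix, we have $\bar Q(K^{\rm pl})=\mu\kappa\,\tE(\Psi^TK^{\rm pl}\Psi')^2$. This gives~\eqref{eq:p1}. Put $L=K^{\rm pl}-K^{\rm dg}$. Up to an error of $L^2$ norm $o(1)\|L\|_F$,
\[
\Psi^TK^{\rm pl}\Psi'=\sum_fK_{ff}\Psi_f\Psi'_f+(\Psi-e)^TL(\Psi'-e).
\]
The two terms are orthogonal, because each summand of the second is a product of centered functions of two different pairs. The first term has variance $(1-\eps+O(\alpha))\|K^{\rm dg}\|_F^2$. The second has second moment
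\[
\sum_{f\ne g}\big((1+O(\alpha))L_{fg}^2+O(\alpha^2)L_{fg}L_{gf}\big)=(1+O(\alpha))\|L\|_F^2 .
\]
This proves~\eqref{eq:p2}.

For~\eqref{eq:p3}, let $K_{12},K_{21},K_{22}$ be the three blocks of $K^{\rm ho}$. Put $\hat u_i=(u_c(i))_{c\le h}$ and $\hat v_j=(v_c(j))_{c\le h}$. Since $F_{ij}\le1$,
\[
\bar Q(K^{\rm ho})\le\mu\sum_{i,j}\tE\big(u(i)\Psi^TK_{12}\hat v_j+v(j)\hat u_i^TK_{21}\Psi'+\hat u_i^TK_{22}\hat v_j\big)^2 .
\]
We have $\sum_i\hat u_i\hat u_i^T=\sum_j\hat v_j\hat v_j^T=I$. So the right side is at most $3\mu(2\|K_{12}\|_F^2+2\|K_{21}\|_F^2+\|K_{22}\|_F^2)$.
\end{proof}

\subsection{The Optimal Solution}

Let $w_f$ be the unit vector in the direction of $\vect(x_fy_f^T)$.

\begin{lemma}\label{lem:opt}
With probability tending to one,~\eqref{eq:sdp} is feasible, and every optimal solution $Z$ satisfies
\[
\sum_{f=1}^rw_f^TZw_f\ge\big(1-O(\tau^{-1/2})\big)r .
\]
\end{lemma}

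\begin{proof}
\emph{A feasible point.} Consider the family $M_f=Px_fy_f^TP'/(\|X\|\|Y\|)$, for $f\in[r]$. We have $\sum_fx_fx_f^T\otimes y_fy_f^T\preceq XX^T\otimes YY^T$, as well as $\|x_f\|\le\|X\|$ and $\|y_f\|\le\|Y\|$. These give the three semidefinite upper bounds in~\eqref{eq:sdp}.

Lemmas~\ref{lem:conc}(a) and~\ref{lem:sub} give $\sum_f\|M_f-x_fy_f^T\|_F^2=o(r)$. The trace is therefore $(1-o(1))r$, so the family is feasible. Its objective value is $\sum_fQ(E_f)+o(r)$. By Lemma~\ref{lem:conc}(d) and~\eqref{eq:p1}, the optimal value is at most
\begin{equation}\label{eq:value}
\mu\kappa(1-\eps)r+o(r).
\end{equation}

\emph{Coordinates for an optimal point.} Let $\{M_b\}$ represent an optimal $Z$. The constraints imply $Z_L\preceq P$ and $Z_R\preceq P'$. By Lemma~\ref{lem:sub},
\begin{equation}\label{eq:leak}
\sum_b\|M_b-\Pi M_b\Pi'\|_F^2\le\tr\big((I-\Pi)P\big)+\tr\big((I-\Pi')P'\big)=o(r).
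\end{equation}
Put $K_b=X^+M_b(Y^+)^T$, where $+$ denotes the pseudoinverse. Then $\Pi M_b\Pi'=XK_bY^T$.

By Lemma~\ref{lem:conc}(a), both $\sum_bK_bK_b^T$ and $\sum_bK_b^TK_b$ are at most $(1+o(1))I$. Taking the traces of their diagonal blocks gives
\begin{equation}\label{eq:mass}
\sum_b\|K_b^{\rm ho}\|_F^2\le3h,\qquad\sum_b\|K_b^{\rm pl}\|_F^2\le(1+o(1))r .
\end{equation}
The trace constraint, together with~\eqref{eq:h},~\eqref{eq:leak} and~\eqref{eq:mass}, then gives
\begin{equation}\label{eq:mass2}
\sum_b\|K_b^{\rm pl}\|_F^2\ge(1-O(1/\tau))r .
\end{equation}

\emph{The mass is on the diagonal.} By~\eqref{eq:leak} and Lemma~\ref{lem:conc}(d), the sum $\sum_b\bar Q(K_b)$ also obeys the bound~\eqref{eq:value}. The triangle inequality for the seminorm $(\sum_b\bar Q(\cdot))^{1/2}$, with~\eqref{eq:p3} and~\eqref{eq:mass}, yields
\[
\Big(\sum_b\bar Q(K_b^{\rm pl})\Big)^{1/2}\le\big(\mu\kappa(1-\eps)r+o(r)\big)^{1/2}+(18\mu h)^{1/2}.
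\]
Square this and divide by $\mu\kappa$. The factor $\mu$ cancels from the main terms, and it is bounded below for fixed $\tau$. By~\eqref{eq:h} and~\eqref{eq:p2},
\[
\sum_b\|K_b^{\rm pl}\|_F^2-\eps\sum_b\|K_b^{\rm dg}\|_F^2\le(1-\eps)r+O(r\tau^{-1/2}).
\]
With~\eqref{eq:mass2}, this gives $\sum_b\|K_b^{\rm dg}\|_F^2\ge(1-O(\tau^{-1/2}))r$.

Finally, $x_f^TM_by_f$ is the $(f,f)$ entry of $(X^TX)K_b(Y^TY)$. By Lemma~\ref{lem:conc}(a) and~\eqref{eq:mass},
\[
\sum_fw_f^TZw_f=\sum_b\|K_b^{\rm dg}\|_F^2+o(r).\qedhere
\]
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:gapped}}

\emph{Exchangeability.} Let $Z$ be the solution computed for the value of $d$ above, and put $Z=0$ if there is none. It is a function of $B$. Permuting the $r$ plantings leaves $B$ unchanged, permutes the vectors $w_f$, and preserves the joint law. So the variables $w_f^TZw_f\in[0,1]$ all have the same distribution.

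Lemma~\ref{lem:opt} now gives $\E[1-w_1^TZw_1]=O(\tau^{-1/2})$. Put $\delta=\tau^{-1/4}$, and take $\tau$ large. By Markov's inequality, with probability $1-O(\delta)$,
\begin{equation}\label{eq:good}
q:=w_1^TZw_1\ge1-\delta .
\end{equation}

\emph{Rounding.} Fix an outcome satisfying~\eqref{eq:good}, and let $\vect(M)\sim\mathcal N(0,Z)$. Put $g=w_1^T\vect(M)\sim\mathcal N(0,q)$. Then
\[
\vect(M)=g\,Zw_1/q+\vect(M'),
\]
where $M'$ is a centered Gaussian matrix, independent of $g$, with covariance at most $Z$. Since $Z^2\preceq Z$, we have $\|Zw_1/q-w_1\|^2\le1/q-1\le2\delta$.

Since $Z_L,Z_R\preceq I$, inequality~\eqref{eq:series} shows that $\|M'\|\le2\sqrt{2\log(2N)}$ with probability at least $1/2$. Independently, $g\ge2\sqrt{\log(2N)/\delta}$ with probability at least $N^{-O(1/\delta)}$. When both events occur, $M/g$ is within $2\sqrt{2\delta}$ of $x_1y_1^T/(\|x_1\|\|y_1\|)$ in spectral norm. Its top left singular vector is then within $O(\sqrt\delta)$ of $\pm x_1/\|x_1\|$. If $C_0$ is a large multiple of $1/\delta$, this happens for one of the $N^{C_0}$ samples with probability $1-o(1)$.

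\emph{Identifying $x_1$.} We have $x_1(i)=u(i)\chi_{\{1\}}(s_i)$. The functions $\chi_{\{1\}}(s)$ and $s(1)/\sqrt\alpha$ have unit norm in $L^2(\Omega)$, and their inner product is $\sqrt\alpha\,\phi_1(1)(\cos\vartheta)^{r-1}=1-o(1)$. Hence $\E\|x_1-\alpha^{-1/2}u\circ\1_U\|^2=o(1)$. Also $\|x_1\|=1+o(1)$.

Choose $\tau$ so large that the error $O(\sqrt\delta)$ and the failure probability $O(\delta)$ are both below $\eta/2$. The conclusion of the theorem then holds eventually along every sequence satisfying~\eqref{eq:regime}. If no suitable $\alpha_0$ and $C$ existed, counterexamples with $\alpha_0\to0$ and $C\to\infty$ would form such a sequence. This completes the proof.\qed

\section{Proof of Recovery in the General Case}

In this section, constants in $O(\cdot)$ depend only on $p$ and $\eps$. We may assume that $N$ is large, since this follows from the hypotheses when $C$ is large.

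\subsection{A Cover by Gapped Pieces}

For a column $j$, let $F^{(j)}$ be obtained from $F$ by setting to zero every row $i$ with $F_{ij}=0$.

\begin{lemma}\label{lem:cover}
For each $p\in(0,1]$ there are $\beta,\gamma,c_1>0$ and an integer $\ell$ with the following property. Suppose that every row and every column of $F$ has at least $pN$ ones. Then there are columns $j_1,\dots,j_\ell$ such that each $F^{(j_b)}$ is $(\beta,\gamma)$-gapped, and the sum $\bar u$ of their nonnegative top left singular vectors satisfies
\[
\sum_iF_{ij}\,\bar u(i)\ge c_1\sqrt N\qquad\text{for every column }j .
\]
\end{lemma}

\begin{proof}
Put $\beta=p^{3/2}$. Choose $\ell$ with $(1-p/2)^\ell\le p/4$, and then $\delta>0$ with $\delta^{1/4}\le\min\{\beta^2/12,\,p/(4\ell)\}$.

Call an ordered pair of rows $(i,i')$ \emph{bad} if $(FF^T)_{ii'}<\delta N$. Call a column \emph{good} if its support contains at most $\sqrt\delta N^2$ bad pairs. Each bad pair lies in the support of fewer than $\delta N$ columns. So all but at most $\sqrt\delta N\le pN/2$ columns are good.

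Fix a good column $j$, and put $\Gamma=F^{(j)}(F^{(j)})^T$. Let $\sigma_1,\sigma_2$ be the top singular values of $F^{(j)}$. Then $N\ge\sigma_1\ge\|F^{(j)}\1\|/\sqrt N\ge\beta N$.

\emph{The gap.} Suppose that $\sigma_2\ge\sigma_1/2$. Choose a unit vector $y\perp\1$ in the span of the top two left singular vectors. Then $y=F^{(j)}y'$ with $\|y'\|\le2/(\beta N)$, so $\|y\|_\infty\le2/(\beta\sqrt N)$. It follows that $\|y\|_1\ge\beta\sqrt N/2$. The positive and negative parts $y_+$ and $y_-$ have equal $\ell_1$ norms, so
\[
y_+^T\Gamma y_-\ge\delta N\Big(\frac{\beta^2N}{16}-\sqrt\delta N^2\cdot\frac4{\beta^2N}\Big)\ge\frac{\delta\beta^2N^2}{32}.
\]
Therefore
\[
\sigma_2^2\le y^T\Gamma y=|y|^T\Gamma|y|-4y_+^T\Gamma y_-\le\sigma_1^2\,(1-\delta\beta^2/8).
\]
Whether or not $\sigma_2\ge\sigma_1/2$, the matrix $F^{(j)}$ is thus $(\beta,\gamma)$-gapped with $\gamma=\delta\beta^2/16$.

\emph{The top singular vector.} As above, the top left singular vector $u$ satisfies $\|u\|_\infty\le1/(\beta\sqrt N)$ and $\|u\|_1\ge\beta\sqrt N$. All but at most $\delta^{1/4}N$ rows in the support of column $j$ have at most $\delta^{1/4}N$ bad partners in that support. For each such row $i$,
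\[
u(i)=\frac{(\Gamma u)_i}{\sigma_1^2}\ge\frac{\delta N}{N^2}\Big(\beta\sqrt N-\frac{\delta^{1/4}\sqrt N}\beta\Big)\ge\frac{\delta\beta}{2\sqrt N}.
\]

\emph{The cover.} Each row lies in the support of at least a $p/2$ fraction of the good columns. By random choice, there are $\ell$ good columns whose supports cover all but $pN/4$ rows. Then $\bar u(i)\ge\delta\beta/(2\sqrt N)$ for all but $pN/4+\ell\delta^{1/4}N\le pN/2$ rows. Every column has at least $pN$ ones, so $c_1=p\delta\beta/4$ works.
\end{proof}

\subsection{A Test for Membership}

\begin{lemma}\label{lem:vote}
Fix $w\in[0,1]^N$ and a column $j$. With probability at least $1-N^{-6}$,
\[
\sum_iF'_{ij}w_i\big(\alpha-\1_U(i)\big)=\eps\alpha(1-\alpha)\1_V(j)\sum_iF_{ij}w_i+O\big(\sqrt{\alpha\|w\|_1\log N}+\log N\big).
\]
The same holds with rows and columns exchanged.
\end{lemma}

\begin{proof}
Given $\1_V(j)$, the terms on the left are independent and bounded by $1$. Term $i$ has mean $\eps\alpha(1-\alpha)\1_V(j)F_{ij}w_i$ and variance at most $\alpha w_i$. Apply Bernstein's inequality.
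\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}}

By Lemma~\ref{lem:vote} with $w=\1$, with probability $1-O(1/N)$ we have
\begin{equation}\label{eq:UfromV}
U=\Big\{i:\sum_jF'_{ij}\big(\alpha-\1_V(j)\big)>\eps\alpha pN/4\Big\},
\end{equation}
and the symmetric formula expresses $V$ in terms of $U$. So it suffices to produce a list that contains $V$. We may also assume that $|U|$ and $|V|$ are $\alpha N+O(\sqrt{\alpha N\log N})\le2\alpha N$.

Take $\beta,\gamma,c_1,\ell$ and $j_1,\dots,j_\ell$ from Lemma~\ref{lem:cover}. Let $\eta$ be a small constant. Let $\alpha_0\le\eta$ be small enough for Theorem~\ref{thm:gapped} to apply with $\beta,\gamma,\eps,\eta$.

\medskip\noindent\textbf{Case 1: $\alpha\le\alpha_0$.} For each column $j$, run Algorithm~1 on $F'^{(j)}$, the matrix $F'$ restricted to the support of its own $j$th column. Compute also a nonnegative top left singular vector $\hat u^{(j)}$ of $F'^{(j)}$.

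The columns $j_b$ depend only on $F$. If $j_b\notin V$, then column $j_b$ is unchanged by the planting, so $F'^{(j_b)}$ equals the result of applying the planting to $F^{(j_b)}$. Let $u^{(b)}$ be the nonnegative top left singular vector of $F^{(j_b)}$. By Theorem~\ref{thm:gapped} and a union bound, with probability at least $1-\ell(\alpha+\eta)$ the following holds for every $b$: we have $j_b\notin V$, and the run on column $j_b$ outputs a vector $\hat x_b$ with
\[
\|\sqrt\alpha\,\hat x_b-u^{(b)}\circ\1_U\|\le\eta\sqrt\alpha .
\]

Let $g_b$ be $\sqrt\alpha\,\hat x_b$ with all but its $\lceil2\alpha N\rceil$ entries of largest magnitude set to zero. Since $|U|\le2\alpha N$, this at most doubles the error. The difference $g_b-u^{(b)}\circ\1_U$ has at most $5\alpha N$ nonzero entries, so
\[
\|g_b-u^{(b)}\circ\1_U\|_1\le5\eta\alpha\sqrt N .
\]
The planting changes $F^{(j_b)}$ by at most $\sqrt{|U||V|}\le2\alpha N$ in spectral norm, while the gap between its top two singular values is at least $\beta\gamma N$. Wedin's perturbation theorem~\cite{Wed} gives $\|\hat u^{(j_b)}-u^{(b)}\|=O(\alpha)$.

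For each column $j$, consider the score
\[
\Delta_j=\sum_{b=1}^\ell\sum_iF'_{ij}\big(\alpha\,\hat u^{(j_b)}(i)-g_b(i)\big)=\sum_iF'_{ij}\,\bar u(i)\big(\alpha-\1_U(i)\big)+O(\eta\alpha\sqrt N).
\]
The vector $\bar u$ is deterministic, and its entries are $O(N^{-1/2})$. By Lemma~\ref{lem:vote}, with probability $1-O(1/N)$ and for large $N$, every column satisfies
\[
\Delta_j=\eps\alpha(1-\alpha)\1_V(j)\sum_iF_{ij}\bar u(i)+O(\eta\alpha\sqrt N).
\]
For $j\in V$, the main term is at least $\eps c_1\alpha\sqrt N/2$ by Lemma~\ref{lem:cover}. So for small $\eta$,
\[
V=\{j:\Delta_j>\eps c_1\alpha\sqrt N/4\}.
\]

The algorithm forms this set for every $\ell$-tuple of pairs consisting of a column and a vector output for that column. There are polynomially many such tuples. For small $\eta$, the total failure probability is less than $1/2$.

\medskip\noindent\textbf{Case 2: $\alpha>\alpha_0$.} Draw $n_0=C_1\log N$ rows independently and uniformly, where $C_1$ is a large constant. They all lie in $U$ with probability at least $(\alpha_0/2)^{n_0}=N^{-O(1)}$.

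Conditioned on this event, Hoeffding's inequality shows that, with probability at least $1/2$, the average of every column of $F'$ over the sample is within $\eps p/100$ of its average over $U$. We can then evaluate every sum $\sum_iF'_{ij}(\alpha-\1_U(i))$ to within $\eps\alpha pN/10$. By Lemma~\ref{lem:vote}, thresholding these estimates at $\eps\alpha pN/4$ yields $V$. Polynomially many repetitions suffice.\qed

\subsection{Proof of Theorem~\ref{thm:graph}}

Put $\alpha=k/N$ and $L=\lceil R\rceil+L_0$, for a large absolute constant $L_0$. Choose disjoint uniformly random vertex sets $I_1,J_1,\dots,I_L,J_L$, each of size $N'=\lfloor N/(4L)\rfloor$. With probability at least $1-N^{-2}$, every vertex has at least $pN'/2$ non-neighbors in $G_0$ in each of these sets. Fix such a choice.

Let $F'$ now be the adjacency matrix of the complement of $G$. Apply Theorem~\ref{thm:matrix}, with $p/2$ in place of $p$, to each submatrix $F'[I_b,J_b]$. This is permitted because $\alpha^2N'/\log N$ is at least a large constant when $C$ is large. For each candidate column set $V\subseteq J_b$ that is returned, output
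\begin{equation}\label{eq:extend}
V\cup\Big\{i\notin J_b:\sum_{j\in J_b}F'_{ij}\big(\alpha-\1_V(j)\big)>\eps\alpha pN'/8\Big\}.
\end{equation}

Suppose first that $S$ contains each vertex independently with probability $\alpha$. The $L$ submatrices are then independent instances of Definition~\ref{def:matrix}. So the probability that no run returns its set $S\cap J_b$ is at most $2^{-L}$. Moreover, the proof of Lemma~\ref{lem:vote} applies to each $i\notin J_b$, with $w=\1_{J_b}$. Except with probability $N^{-4}$, substituting $V=S\cap J_b$ in~\eqref{eq:extend} therefore gives $S$, for every $b$.

Now condition on $|S|=k$. This event has probability $\Omega(k^{-1/2})$, so the second failure probability becomes $O(N^{-3})$. The first failure event depends on $S$ only through $S\cap H$, where $H$ is the union of the chosen sets and $|H|\le N/2$. Conditioning multiplies the probability of each value $T$ of $S\cap H$ by
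\[
\frac{\Pr\big(\mathrm{Bin}(N-|H|,\alpha)=k-|T|\big)}{\Pr\big(\mathrm{Bin}(N,\alpha)=k\big)} .
\]
The numerator is at most an absolute constant times $k^{-1/2}$, so the ratio is at most an absolute constant $C_2$. The total failure probability is at most $C_22^{-L}+O(N^{-2})$. This is at most $2^{-R}$ when $L_0$ and $N$ are large.\qed

\section{Conclusions}

We have shown that, for hosts whose degrees are at most a fixed fraction of $N$, a randomly located clique can be found at the same order of size, $\sqrt{N\log N}$, at which the degree heuristic works in $G(N,1/2)$. Competing dense subgraphs, however numerous, force the output to be a list, but they do not raise the required size beyond this order.

Several questions remain open. The factor $\sqrt{\log N}$ comes from Lemma~\ref{lem:rud}, and we do not know whether $k\ge C\sqrt N$ suffices. Our constants, including the exponent of the running time, grow quickly as $p$ or $\eps$ decreases, and the algorithm is not practical. We make no claim when $p$ or $\eps$ tends to zero with $N$. The construction in Remark~\ref{rmk:degree} suggests $\sqrt{N/p}$ as the natural target for cliques in that regime. Finally, the exchangeability argument requires the host to be fixed before the planting, and it does not cover an adversary who edits the graph afterwards.

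\appendix
\section{Proof of Lemma~\ref{lem:rud}}\label{app}

Let $\mathcal E=\E\|\sum_i(S_i-\E S_i)\|$. By symmetrization, $\mathcal E\le2\E\|\sum_ig_iS_i\|$, where the $g_i$ are independent random signs.

Condition on the $S_i$. Their ranges span a space of dimension at most $N^2$, so we may apply~\eqref{eq:series} on that space. Also $\sum_iS_i^2\preceq(\max_i\|S_i\|)\sum_iS_i$. Taking expectations and using the Cauchy--Schwarz inequality gives
\[
\mathcal E\le2\sqrt{2\log(2N^2)}\;\Big(\rho\;\E\Big\|\sum_iS_i\Big\|\Big)^{1/2}\le2\sqrt{2\log(2N^2)}\,\sqrt{\rho(\mathcal E+\Lambda)} .
\]
Solving this quadratic inequality for $\mathcal E$ proves the lemma.\qed

\end{document}
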